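# Sharp Smoothness Bounds for Exponential Scale Parameterizations in Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Step sizes in black box variational inference are dictated by the smoothness of the variational objective. For the exponential scale parameterization, the guarantee of Hotti et al. (2024) requires an $M$-smooth log-density, a bounded gradient, and scales bounded by $K$. Its constant grows polynomially in these quantities and in the number of parameters. We first determine the exact constant under these assumptions. It is dimension-free, and the same formula covers softplus. Our main result removes all three assumptions for Gaussian families. At any point within $\Delta\ge1$ of the optimal objective value, the curvature in the log-scales is $O(d+\Delta\log^2(e+s/\Delta))$, where $d$ is the dimension and $s$ is the standard deviation of the log-density under the current approximation. The target need not be log-concave or even continuous. For smooth targets one may take $s=MK^2$, and we show that the worst-case curvature is exactly of order $\min\{MK^2,\ d+\Delta\log^2(e+MK^2/\Delta)\}$ whenever $MK^2\ge1$. The result also holds for full-rank Gaussians in matrix-exponential coordinates.

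## 1 INTRODUCTION

Variational inference (VI) fits a tractable distribution to a posterior by maximizing the evidence lower bound (ELBO). Black box VI (BBVI; Ranganath et al., 2014) does so by gradient ascent. Implementations commonly keep the scales positive by passing unconstrained parameters through the exponential or softplus function (Kucukelbir et al., 2017). The curvature of the ELBO in these parameters determines how large a step can be taken.

Hotti et al. (2024, Theorem 4.2) studied this curvature for the exponential parameterization. They assume that the log-density $\pi$ is $M$-smooth, that $\|\nabla\pi\|\le D$, and that all scales are at most $K$. With $m$ variational parameters in dimension $d$, they state the smoothness constant

$$K\big(M\sqrt{m+d(K-1)}+D\big).\tag{1}$$

This leaves several questions open. The gradient bound excludes linear and logistic regression with a Gaussian prior. The dependence on $m$ is not known to be necessary, and the softplus analogue is listed as open. Most importantly, $M$ and $D$ typically grow linearly with the size of the dataset, so a bound of this type is moderate only if *every* scale is small. A single weakly identified coordinate defeats it.

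We show that, for Gaussian families, the curvature in the log-scales is governed by the dimension and the optimality gap. The regularity of the target and the size of the scales enter only through a logarithm. Our contributions are the following:

- We find the exact smoothness constant under the assumptions behind (1), for every twice continuously differentiable parameterization. This also corrects (1) (Theorem 4.1).
- We bound the curvature by $O(d+\Delta\log^2(e+s/\Delta))$ with no smoothness, gradient, scale or concavity assumption (Theorem 4.2 and Corollary 4.3).
- We prove a matching lower bound for all $d\ge1$, $\Delta\ge1$ and $MK^2\ge1$ (Theorem 4.4).
- We deduce that exact natural-gradient ascent, without projection, reaches approximate stationarity in a number of steps that is polylogarithmic in $MK^2$ (Corollary 4.5).

## 2 RELATED WORK

Domke (2020) proved that an $M$-smooth target gives an $M$-smooth energy under the linear parameterization. Kim et al. (2023) treated 1-Lipschitz non-linear parameterizations. They split the Hessian into two terms and assumed that the second is bounded. Our Theorem 4.1 uses their decomposition, bounds that term, and shows that the resulting constant is exact. Later BBVI rates, such as those of Kim et al. (2025), use the linear parameterization.

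The results closest to our main theorem concern natural gradients. Sun et al. (2025) proved relative smoothness of the mean-field Gaussian objective on a parameter box. They assume bounded first and second derivatives of the log-likelihood, and their constant is polynomial in those bounds and in the size of the box. Lai and Chen (2026) obtained local rates for the Fisher–Rao flow and its discretizations that are polylogarithmic in the condition number $\kappa$ in fixed dimension. Those rates are for smooth, strongly log-concave targets near the optimum, where a gap of order $\kappa^{-5/2}$ is shown to suffice. Our bound holds without log-concavity and at every gap. It does not imply their linear rates.

Cao et al. (2025) analyze optimization under the *assumption* that the Hessian is bounded by a function of the objective value. We prove that the Gaussian ELBO has a property of this kind, up to the logarithmic factor.

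Our proof draws on three existing ideas. Positivity controls derivatives of solutions of the heat equation (Li and Yau, 1986; Hamilton, 1993). Low-degree moments of a density grow only polylogarithmically in its $L^2$ norm, as in the level-$k$ inequalities (O'Donnell, 2014). Conditioning on a few coordinates controls correlations, as in correlation rounding (Raghavendra and Tan, 2012). The adaptive comparison in Lemma B.2, which removes the logarithm from the dimension term, is new to our knowledge.

## 3 BACKGROUND

**Notation** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\gamma=\mathcal N(0,I)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Variational Inference** A *target* is a measurable function $\pi:\mathbb R^d\to\mathbb R$ with $\int e^\pi<\infty$ that is square integrable under every non-degenerate Gaussian. The last condition is automatic for smooth $\pi$. The ELBO is $\mathcal L(q)=l(q)+h(q)$, where $l(q)=\mathbb E_q\pi$ is the energy and $h(q)$ is the entropy.

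For a family $\mathcal Q$, let $\mathcal L^*=\sup_{\mathcal Q}\mathcal L$, which is at most $\log\int e^\pi$. We call $q\in\mathcal Q$ *$\Delta$-optimal* if $\mathcal L(q)\ge\mathcal L^*-\Delta$. The gap is measured within the family, so the posterior may be arbitrarily far from $\mathcal Q$.

**Location-scale family** Samples are $z=\mu+L\epsilon$, where the $\epsilon_j$ are i.i.d. with mean zero and variance one. We put $\alpha=\mathbb E|\epsilon_1|\le1$.

**Scale parameterizations** In the Cholesky family, $L=L_T+\operatorname{diag}(\sigma)$, where $L_T$ is strictly lower triangular and $\sigma_j=\psi(\omega_j)$. The parameters are $(\mu,L_T,\omega)$. The mean-field family fixes $L_T=0$. The exponential parameterization is $\psi(\omega)=e^\omega$, and softplus is $\psi(\omega)=\log(1+e^\omega)$.

### 3.1 Smoothness and Curvature

A function is *$M$-smooth* if its gradient is $M$-Lipschitz.

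Let $\mathcal Q$ be the mean-field or the full-rank Gaussian family, and let $q=\mathcal N(\mu,LL^T)\in\mathcal Q$. The *exponential coordinates* at $q$ are

$$q_{a,B}=\mathcal N\big(\mu+La,\ Le^{2B}L^T\big),\qquad a\in\mathbb R^d.$$

In the mean-field case $L$ and $B$ are diagonal. In the full-rank case $B$ is symmetric and $L$ is any invertible factor. We use the norm $(\|a\|^2+\|B\|_F^2)^{1/2}$ and define the *curvature*

$$\Gamma(q)=\Big\|\nabla^2_{(a,B)}\,l(q_{a,B})\big|_{(0,0)}\Big\|.$$

Since $h(q_{a,B})=h(q)+\operatorname{Tr}B$, the ELBO has the same Hessian as the energy in these coordinates.

In the mean-field case, $B=\operatorname{diag}(v)$ corresponds to the move $\omega\mapsto\omega+v$ of the exponential parameterization. Hence $\|\nabla_\omega^2l\|\le\Gamma(q)$.

## 4 THEORETICAL RESULTS

### 4.1 Exact Smoothness Constants

We begin with the setting of (1).

**Theorem 4.1.** *Let $\pi$ be $M$-smooth, and let $\psi$ be positive and twice continuously differentiable on a non-degenerate interval $I$. Consider the parameters with $\omega\in I^d$.*

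*(1) If $\|\nabla\pi\|\le D$, then $l$ is smooth with constant*

$$\max\Big\{M,\ \sup_I\big(M\psi'^2+\alpha D|\psi''|\big)\Big\}.$$

*For the Cholesky family with any $d\ge2$ and any base distribution, no smaller constant is valid for all such targets.*

*(2) For the mean-field family, with no gradient bound, $l$ is smooth with constant*

$$M\max\Big\{1,\ \sup_I\big(\psi'^2+\psi|\psi''|\big)\Big\}.$$

*If $\psi$ is convex, no smaller constant is valid for all $M$-smooth targets.*

*Proof.* Appendix B.1. □

For the exponential parameterization with $\sigma_j\le K$, the exact constants are

$$\max\{M,\ MK^2+\alpha DK\}\quad\text{(Cholesky)},\qquad M\max\{1,2K^2\}\quad\text{(mean-field)}.$$

For softplus they are at most $M+D/4$ and $(1+e^{-2})M$, with no restriction on the scales. None of these depends on $m$ or $d$.

The exact value shows that (1) needs correction. The expression (1) tends to zero as $K\to0$ and grows like $K^{3/2}$ as $K\to\infty$, so it is too small at both ends. Its proof needs a factor $\max\{1,K\}$ when comparing parameter distances, and $K^2$ in place of $K$ under the square root. With these repairs it gives $M\max\{1,K\}\sqrt{m+d(K^2-1)}+DK$. Theorem 4.1 improves on this repaired bound as well.

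### 4.2 Curvature and the Optimality Gap

Theorem 4.1 cannot be improved as a uniform statement over all parameters with $\sigma_j\le K$. An ascent method, however, never visits points worse than its initialization. Our main result takes the objective value into account. For $\Delta\ge1$, define

$$\Lambda(s)=d+\Delta\log^2\!\Big(e+\frac s\Delta\Big).$$

**Theorem 4.2.** *Let $\mathcal Q$ be the mean-field or the full-rank Gaussian family, let $\pi$ be any target, and let $q=\mathcal N(\mu,LL^T)\in\mathcal Q$ be $\Delta$-optimal with $\Delta\ge1$. Then*

$$\Gamma(q)\le C\,\Lambda\Big(\sqrt{\operatorname{Var}_q\pi}\Big).$$

*If $\pi$ is $M$-smooth and $\|L\|\le K$, then also*

$$\Gamma(q)\le\min\big\{2MK^2,\ C\Lambda(MK^2)\big\}.$$

*Proof.* Appendices B.2 and B.3. □

Every $q$ has a finite gap, and one may take $K=\|L\|$, so the theorem applies at every point. In the full-rank case the bound is linear in $d$, although there are of order $d^2$ parameters.

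The proof has two parts. Halving all variances costs only $O(d)$ in entropy. Near-optimality of $q$ therefore implies that a smoothed version of $\pi$ exceeds its mean by at most $O(d+\Delta)$, everywhere. This one-sided bound already gives curvature $(d+\Delta)$ times a squared logarithm. To detach the logarithm from $d$, we compare $q$ with Gaussians that halve only a small block of variances, and adjust the other coordinates according to the location chosen in that block.

We next return to the parameters $(\mu,\omega)$.

**Corollary 4.3.** *Let $\pi$ be $M$-smooth. For the mean-field Gaussian family with the exponential parameterization, at every $\Delta$-optimal point with $\Delta\ge1$ and $\max_j\sigma_j\le K$,*

$$\|\nabla^2_\omega l\|\le C\min\{MK^2,\Lambda(MK^2)\},\qquad \|\nabla^2_{(\mu,\omega)}l\|\le 2M+C\min\{MK^2,\Lambda(MK^2)\}.$$

*The bound $\|\nabla_\omega^2l\|\le C\Lambda(MK^2)$ also holds for softplus.*

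*Proof.* Appendix B.4. □

### 4.3 Lower Bounds

**Theorem 4.4.** *Let $d\ge1$, $\Delta\ge1$ and $MK^2\ge1$. There is an $M$-smooth target for which $q=\mathcal N(0,K^2I)$ is $\Delta$-optimal in both Gaussian families and, under the exponential parameterization,*

$$\Gamma(q)\ge\|\nabla_\omega^2l\|\ge c\min\{MK^2,\Lambda(MK^2)\}.$$

*Proof.* Appendix B.5. □

The target $-M\|z\|^2/2$ has $\|\nabla_\mu^2l\|=M$ at its optimum, where $\sigma_j=M^{-1/2}\le K$. Consequently, when $MK^2\ge1$, the worst case of the full Hessian norm in Corollary 4.3 is

$$\Theta\Big(M+\min\Big\{MK^2,\ d+\Delta\log^2\Big(e+\frac{MK^2}{\Delta}\Big)\Big\}\Big).$$

For full-rank families, exponentiating only the Cholesky diagonal does not give a logarithmic bound. Take a two-dimensional Gaussian posterior whose covariance $\Sigma$ has eigenvalues $K^2$ and $1/M$ along $(1,\pm1)$. At the exact optimum,

$$-\partial_{\omega_1}^2l=1+\Sigma_{11}(\Sigma^{-1})_{11}\ge MK^2/4.$$

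This is why Theorem 4.2 uses the matrix exponential.

### 4.4 Convergence

Let $\mathbf g_t=(a_t,B_t)$ be the gradient of the ELBO in the exponential coordinates at $q_t$, and iterate

$$\mu_{t+1}=\mu_t+\eta L_ta_t,\qquad L_{t+1}=L_te^{\eta B_t}.\tag{2}$$

For the mean-field family this is $\mu\leftarrow\mu+\eta\,\sigma^2\circ\nabla_\mu\mathcal L$ and $\omega\leftarrow\omega+\eta\nabla_\omega\mathcal L$. Up to a factor of two in the scale step, (2) is the known natural-gradient iteration with an exponential covariance update (Glasmachers et al., 2010; Lai and Chen, 2026).

**Corollary 4.5.** *Let $\pi$ be $M$-smooth, let $q_0$ be $\Delta$-optimal with $\Delta\ge1$, and let $K$ bound $\|L\|$ over the $\Delta$-optimal members of $\mathcal Q$. For a suitable absolute constant $c$, iteration (2) with $\eta=c/\Lambda(MK^2)$ never decreases the ELBO and satisfies*

$$\min_{t<T}\|\mathbf g_t\|^2\le\frac{C\Delta\,\Lambda(MK^2)}{T}.$$

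*Proof.* Appendix B.6. □

A finite $K$ always exists, because distributions at bounded KL divergence from the posterior form a tight family. It is often explicit. With prior $\gamma$ and a likelihood at most one,

$$-\mathcal L(q)\ge \mathrm{KL}(q\|\gamma)\ge\tfrac14\|L\|^2-\tfrac12,$$

so $K^2=2+4(\Delta-\mathcal L^*)$ is admissible.

For example, consider logistic regression with $N\ge2$ covariate vectors in the unit ball. Both $M$ and $-\mathcal L^*$ are $O(N)$, so the curvature is $O(d+\Delta\log^2N)$. This holds whether or not the posterior contracts in every direction. If one scale stays of order one, the bound $2MK^2$ can be of order $N$.

## 5 LIMITATIONS

Theorem 4.2 uses the Gaussian base distribution, whereas Theorem 4.1 does not. Sharpness is established for $\Delta\ge1$, and we do not determine the worst case as $\Delta\to0$. The absolute constant produced by Lemma B.2 is very large. Remark B.3 gives a variant with a moderate explicit constant, at the price of a logarithm on the dimension term. Corollary 4.5 concerns exact gradients and stationary points, and makes no claim about Monte Carlo variance. We report no experiments.

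## 6 CONCLUSION

We determined the exact smoothness constant of the energy under bounded gradients and scales. For Gaussian families, we then determined the worst-case curvature at every optimality gap $\Delta\ge1$, up to an absolute factor. On large datasets, the benefit of the exponential parameterization lies in the scale block of the Hessian. That block depends only polylogarithmically on the smoothness of the target, even when some scales remain large.

## A EXTERNAL RESULTS

**Lemma A.1** (Gaussian Poincaré inequality; Boucheron et al., 2013). *For continuously differentiable $w\in L^2(\gamma)$, $\operatorname{Var}_\gamma w\le\mathbb E_\gamma\|\nabla w\|^2$.*

**Lemma A.2** (Hoeffding's inequality; Boucheron et al., 2013). *If $Q$ is a sum of independent variables with values in $[0,b_i]$, then $\Pr(Q\ge\mathbb EQ+t)\le\exp(-2t^2/\sum_i b_i^2)$ for $t>0$.*

**Lemma A.3** (Hypercontractivity; O'Donnell, 2014, Chapters 9 and 11). *If $P$ is a polynomial of degree at most $k$ in a Gaussian vector and $p\ge2$, then $\|P\|_{L^p}\le(p-1)^{k/2}\|P\|_{L^2}$.*

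**Lemma A.4** (standard). *If $w\ge0$ is $M$-smooth on $\mathbb R^d$, then $\|\nabla w\|^2\le2Mw$.*

The last statement follows from $0\le w(x-\nabla w(x)/M)\le w(x)-\|\nabla w(x)\|^2/(2M)$.

## B PROOFS

### B.1 Proof of Theorem 4.1

**Upper bounds.** Mollifying $\pi$ preserves $M$ and $D$, and the mollified gradients converge uniformly. We may therefore assume $\pi\in C^2$. The parameter set is convex, so it suffices to bound the Hessian.

Take a direction $(a,F,v)$ in $(\mu,L_T,\omega)$, and put $Z=a+F\epsilon+\psi'(\omega)\circ v\circ\epsilon$. The second derivative of $l$ in this direction is

$$\mathbb E\big[Z^T\nabla^2\pi(z)Z\big]+\sum_jv_j^2\,\psi''(\omega_j)\,\mathbb E[\partial_j\pi(z)\epsilon_j].\tag{3}$$

The first term is at most

$$M\,\mathbb E\|Z\|^2=M\Big(\|a\|^2+\|F\|_F^2+\sum_j\psi'(\omega_j)^2v_j^2\Big)$$

in absolute value. If $\|\nabla\pi\|\le D$, then $|\mathbb E[\partial_j\pi(z)\epsilon_j]|\le\alpha D$, which gives part (1).

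In the mean-field case, $z-\sigma_j\epsilon_je_j$ is independent of $\epsilon_j$. Hence

$$|\mathbb E[\partial_j\pi(z)\epsilon_j]|=\big|\mathbb E\big[(\partial_j\pi(z)-\partial_j\pi(z-\sigma_j\epsilon_je_j))\epsilon_j\big]\big|\le M\sigma_j,$$

which gives part (2).

**Optimality in part (2).** For $\pi=-M\|z\|^2/2$ we have $l=-\frac M2(\|\mu\|^2+\sum_j\psi(\omega_j)^2)$. Its Hessian is diagonal, with entries $-M$ and $-M(\psi'^2+\psi\psi'')$.

**Optimality in part (1).** Fix $w\in I$, put $\sigma=\psi(w)$, and choose $\varsigma\in\{\pm1\}$ with $\varsigma\psi''(w)=|\psi''(w)|$. For $k,R\ge1$, define

$$\Psi(y,x)=\frac M{k^2}(1-\cos ky)+\varsigma Dk\sin(y/k)\tanh(kx),$$

$$\pi(z)=\Psi\Big(z_1-\frac{\sigma z_2}R,\ \frac{z_2}R\Big)-\frac{\sqrt{1+\|z\|^2}}R.$$

The function $\Psi$ and its first two derivatives are bounded. So $\pi$ is a target, and

$$\|\nabla\pi\|\le D+M/k+O(1/R),\qquad\|\nabla^2\pi\|\le M+D/k+O(1/R),$$

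with implied constants independent of $R$ and $z$.

Set $\mu=0$, $\omega=w\mathbf 1$ and $L_{21}=R$, with all other off-diagonal entries zero. As $R\to\infty$, the arguments of $\Psi$ converge to $(0,\epsilon_1)$. By (3) and dominated convergence,

$$\partial_{\mu_1}^2l\to M,\qquad\partial_{\omega_1}^2l\to M\psi'(w)^2+D|\psi''(w)|\,\mathbb E[\epsilon_1\tanh(k\epsilon_1)].$$

The last expectation tends to $\alpha$ as $k\to\infty$. Multiplying $\pi$ by factors tending to one restores the bounds $M$ and $D$. Taking the supremum over $w$ proves optimality. □

For softplus, put $x=e^{-\psi}\in(0,1)$. Then $\psi'=1-x$ and $\psi''=x(1-x)\le1/4$. Also $\psi'^2+\psi\psi''\le1-x-x\log x\le1+e^{-2}$. These give the values quoted in Section 4.1.

### B.2 A Second-Moment Lemma

In B.2–B.4, $\mathbb E$ denotes expectation over independent standard Gaussian vectors unless another measure is indicated. A *score* is a function

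$$S(y)=\sum_j\big(a_jy_j+v_j(y_j^2-1)\big),\qquad\text{with}\quad\|S\|_*^2=\sum_j(a_j^2+v_j^2).$$

**Lemma B.1.** *Let $\|S\|_*\le1$. Then $\mathbb ES=0$, $\mathbb ES^2\le2$ and $\mathbb Ee^{|S|/4}\le3$. If moreover $r\ge1$ and $\max_j|v_j|\le\beta$ for some $\beta\in[r^{-1/2},1]$, then*

$$\gamma(|S|>40\beta r)\le2e^{-8r}.$$

*Proof.* The first two claims are immediate. If $|\lambda v_j|\le1/4$ for all $j$, then

$$\log\mathbb Ee^{\lambda S}=\sum_j\Big(\frac{\lambda^2a_j^2}{2(1-2\lambda v_j)}-\frac12\log(1-2\lambda v_j)-\lambda v_j\Big)\le2\lambda^2,$$

where we used $-\log(1-x)-x\le x^2$ for $|x|\le1/2$. Taking $\lambda=\pm1/4$ gives the third claim. Markov's inequality with $\lambda=\pm1/(4\beta)$ bounds the tail by $2e^{r/8-10r}$. □

**Lemma B.2.** *There is an absolute integer $r_0$ with the following property. Let $r\ge r_0$, and partition the coordinates into at most $r^2$ blocks. Let $\nu$ be a probability measure with density $\rho$ with respect to $\gamma$. Assume:*

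*(P1) For every block $G$ and every function $\varphi(y_G)$ with values in $[0,1]$, we have $\mathbb E_\nu\varphi\le\mathbb E\varphi+r^{-2}$.*

*(P2) For every block $G$, every score $T$ with $\|T\|_*\le1$ that does not involve $y_G$, and every function $\lambda(y_G)$ with $|\lambda|\le1/4$ and $\mathbb E\lambda=0$, we have $\mathbb E_\nu e^{\lambda T}\ge1-r^{-2}$.*

*(P3) $\mathbb E\rho^2\le e^{2r}$.*

*Then $\mathbb E_\nu S^2\le C\|S\|_*^2$ for every score $S$.*

*Proof.* The constants $C$ below do not depend on $r$. We choose $r_0$ large enough for the finitely many numerical inequalities in $r$ that follow.

By Hölder's inequality and (P3), $\mathbb E_\nu[|X|1_{\mathcal A}]\le e^r(\mathbb EX^4)^{1/4}\gamma(\mathcal A)^{1/4}$. Therefore

$$\mathbb EX^4\le C\ \text{ and }\ \gamma(\mathcal A)\le Ce^{-8r}\quad\Longrightarrow\quad\mathbb E_\nu[|X|1_{\mathcal A}]\le Ce^{-r}.\tag{4}$$

**Step 0: two cases.** Assume $\|S\|_*\le1$ and put $\tau=r^{1/8}$. At most $r$ coordinates have $|v_j|>r^{-1/2}$. By the triangle inequality in $L^2(\nu)$, it suffices to treat the following two cases.

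- (a) All $|v_j|\le r^{-1/2}$. Set $\beta=r^{-1/2}$ and $\theta=1/12$.
- (b) $S$ involves at most $r$ coordinates. Set $\beta=1$ and $\theta=1/(160\tau)$.

Write $S=\sum_Gc_GX_G$, where $X_G$ is a score in $y_G$ with $\|X_G\|_*=1$ and $c_G>0$. Blocks on which $S$ vanishes are omitted. Then $\sum_Gc_G^2\le1$. By Cauchy–Schwarz, $\sum_Gc_G\le r$ always, and $\sum_Gc_G\le\sqrt r$ in case (b). In both cases,

$$\theta\le\frac1{12},\qquad\theta\tau\beta\le\frac1{160},\qquad\sum_Gc_G\le160\,\theta r.\tag{5}$$

**Step 1: truncation.** Let $\mathcal A_G=\{|X_G|>\tau\}$. Lemma B.1 gives $\gamma(\mathcal A_G)\le3e^{-\tau/4}\le r^{-4}$. By (P1), $\nu(\mathcal A_G)\le2r^{-2}$.

Put $U=\sum_G|X_G|1_{\mathcal A_G}$. The blocks are independent under $\gamma$, so Cauchy–Schwarz gives

$$\mathbb Ee^{U/8}\le\prod_G\Big(1+\mathbb E\big[1_{\mathcal A_G}e^{|X_G|/8}\big]\Big)\le\big(1+\sqrt3\,r^{-2}\big)^{r^2}\le6.$$

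Thus $\mathbb EU^8\le C$ and $\gamma(U>64r)\le6e^{-8r}$. By (4), for every block $G$,

$$\mathbb E_\nu[U^21_{\mathcal A_G}]\le(64r)^2\cdot2r^{-2}+Ce^{-r}\le C.\tag{6}$$

Define $Y_G=X_G1_{\mathcal A_G^c}-\mathbb E[X_G1_{\mathcal A_G^c}]$. Then $|Y_G|\le2\tau$, $\mathbb EY_G=0$ and $\mathbb EY_G^2\le2$. Apply (P1) to $Y_G^2/(4\tau^2)$ and to $X_G^21_{\mathcal A_G^c}/\tau^2$. Together with (6), this gives

$$\mathbb E_\nu Y_G^2\le C,\qquad\mathbb E_\nu X_G^2\le C.\tag{7}$$

Since $\mathbb EX_G=0$, the remainder after truncation is

$$R=S-\sum_Gc_GY_G=\sum_Gc_GX_G1_{\mathcal A_G}-\sum_Gc_G\,\mathbb E[X_G1_{\mathcal A_G}].$$

The square of the first sum is at most $U^2\sum_Gc_G^21_{\mathcal A_G}$. The second sum is at most $r\cdot\sqrt2\,r^{-2}$ in absolute value. Hence, by (6),

$$\mathbb E_\nu R^2\le C.\tag{8}$$

**Step 2: one block against the others.** Let $T_G=S-c_GX_G$ and $\lambda=-\theta Y_G/r$. Then $\mathbb E\lambda=0$ and $|\lambda|\le2\theta\tau/r\le1/32$. We use the inequality $e^x\le1+x+\frac12x^2e^{|x|}$ with $x=\lambda T_G$.

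On the event $|T_G|\le40\beta r$, (5) gives $|x|\le1/2$, so the last term is at most $x^2$. On the complement, that term is at most $T_G^2e^{|T_G|/32}$, whose fourth moment under $\gamma$ is bounded by Lemma B.1. The same lemma and (4) show that the complement contributes at most $Ce^{-r}\le r^{-2}$ under $\nu$.

Therefore (P2) yields

$$1-r^{-2}\le1-\frac\theta r\,\mathbb E_\nu[Y_GT_G]+\frac{\theta^2}{r^2}\,\mathbb E_\nu[Y_G^2T_G^2]+r^{-2},$$

or equivalently

$$\mathbb E_\nu[Y_GT_G]\le\frac2{\theta r}+\frac\theta r\,\mathbb E_\nu[Y_G^2T_G^2].\tag{9}$$

**Step 3: summing over blocks.** Let $V=\mathbb E_\nu S^2$, which is finite by (P3). We have

$$V=\mathbb E_\nu[SR]+\sum_Gc_G^2\,\mathbb E_\nu[Y_GX_G]+\sum_Gc_G\,\mathbb E_\nu[Y_GT_G].$$

By (8) and (7), the first two terms total at most $C\sqrt V+C$. For the third, use (9), (5) and $T_G^2\le2S^2+2c_G^2X_G^2$. With $Q=r^{-1}\sum_Gc_GY_G^2$, it is at most

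$$320+2\theta\,\mathbb E_\nu[S^2Q]+\frac{8\theta\tau^2}r\sum_Gc_G^3\,\mathbb E_\nu X_G^2\ \le\ C+2\theta\,\mathbb E_\nu[S^2Q].$$

Under $\gamma$, the variable $Q$ is a sum of independent terms in $[0,4\tau^2c_G/r]$, and $\mathbb EQ\le2$. Lemma A.2 gives

$$\gamma(Q>3)\le\exp\Big(-\frac{r^2}{8\tau^4}\Big)=\exp\Big(-\frac{r^{3/2}}8\Big)\le e^{-8r}.$$

Since $Q\le4\tau^2$, (4) implies $\mathbb E_\nu[S^2Q]\le3V+C\tau^2e^{-r}\le3V+C$. As $6\theta\le1/2$, we obtain

$$V\le C\sqrt V+C+V/2,$$

and hence $V\le C$. □

### B.3 Proof of Theorem 4.2

**Reduction to diagonal directions.** Fix $(a,B)$ of unit norm. We must bound the second derivative of $\xi\mapsto l(q_{\xi a,\xi B})$ at zero. In the full-rank case, write $B=O\operatorname{diag}(v)O^T$ with $O$ orthogonal, and replace $(L,a)$ by $(LO,O^Ta)$. We may thus assume $B=\operatorname{diag}(v)$ in both cases.

For $x\in\mathbb R^d$ and $t\in(0,\infty)^d$, define

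$$f(z)=l(q)-\pi(\mu+Lz),\qquad u(x,t)=\mathbb Ef(x+\sqrt t\circ\epsilon).$$

If $\pi$ is $M$-smooth, then $f$ is $MK^2$-smooth. Theorem 4.1(2), applied to $-f$ at unit scales, gives $\Gamma(q)\le2MK^2$.

It remains to prove $\Gamma(q)\le C\Lambda(s)$. Here $s=\sqrt{\operatorname{Var}_q\pi}$ for the first claim and $s=MK^2$ for the second.

The Gaussian $\mathcal N(\mu+Lx,L\operatorname{diag}(t)L^T)$ belongs to $\mathcal Q$. Its ELBO is $\mathcal L(q)-u(x,t)+\frac12\sum_j\log t_j$. Since $q$ is $\Delta$-optimal,

$$u(x,t)\ge-\Delta+\frac12\sum_j\log t_j\qquad\text{for all }x,t.\tag{10}$$

**An auxiliary probability measure.** Set

$$r=\max\{r_0,\lceil\log(e+s/\Delta)\rceil\},\qquad n=d+2r^2\Delta\le C\Lambda(s),$$

$$W(y)=u\big(y/\sqrt2,\tfrac12\mathbf 1\big),\qquad\rho=1+W/n.$$

By (10), $W\ge-\Delta-d\ge-n$. Also $\mathbb EW=u(0,\mathbf 1)=0$. Hence $\rho$ is the density of a probability measure $\nu$ with respect to $\gamma$.

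Partition the coordinates into at most $r^2$ blocks, each of size at most $d/r^2+1$. Since $\Delta\ge1$, every block satisfies $\Delta+|G|\le n/r^2$.

Fix a block $G$ and a value $y_G$. Let the remaining coordinates have law $P=\bigotimes_{j\notin G}\mathcal N(b_j,w_j)$. By Gaussian convolution, $\int W\,dP=u(x,t)$, where $x=(y_G,b)/\sqrt2$, $t_j=1/2$ on $G$, and $t_j=(1+w_j)/2\ge\sqrt{w_j}$ off $G$. Thus (10) gives

$$\int\rho\,dP\ge1-r^{-2}+\frac1{4n}\sum_{j\notin G}\log w_j.\tag{11}$$

**Verification of (P1).** Taking $b_j=0$ and $w_j=1$ in (11) gives $\mathbb E[\rho\mid y_G]\ge1-r^{-2}$. Multiply by $1-\varphi$ and integrate.

**Verification of (P2).** Let $v_j'$ be the quadratic coefficients of $T$. Given $y_G$, put $Z=\mathbb E[e^{\lambda T}\mid y_G]$. Jensen's inequality gives $Z\ge1$.

The density $e^{\lambda T}/Z$ defines a product Gaussian on the coordinates outside $G$. Its variances are $w_j=(1-2\lambda v_j')^{-1}$, so $\log w_j\ge2\lambda v_j'$. Using $\rho\ge0$ and (11),

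$$\mathbb E[\rho e^{\lambda T}\mid y_G]\ge\mathbb E[\rho e^{\lambda T}/Z\mid y_G]\ge1-r^{-2}+\frac{\lambda}{2n}\sum_{j\notin G}v_j'.$$

The last term vanishes on averaging over $y_G$, because $\mathbb E\lambda=0$.

**Verification of (P3).** We have $\mathbb E\rho^2=1+\mathbb EW^2/n^2$. Jensen's inequality gives $\mathbb EW^2\le\mathbb Ef^2=\operatorname{Var}_q\pi$.

If $\pi$ is $M$-smooth, then $W+n$ is non-negative and $(MK^2/2)$-smooth. Lemmas A.1 and A.4 give

$$\mathbb EW^2\le\mathbb E\|\nabla W\|^2\le MK^2\,\mathbb E(W+n)=MK^2n.$$

For either choice of $s$, we conclude that $\mathbb E\rho^2\le(1+s/n)^2\le e^{2r}$.

**The derivatives as moments of $\nu$.** For $\xi$ near zero, put $b_j=\sqrt2\,\xi a_j$ and $w_j=2e^{2\xi v_j}-1$. Gaussian convolution gives

$$l(q)-l(q_{\xi a,\xi B})=u(\xi a,e^{2\xi v})=\mathbb E[We^{\kappa_\xi}]=n\big(\mathbb E_\nu e^{\kappa_\xi}-1\big),$$

where

$$\kappa_\xi(y)=\sum_j\Big(-\frac12\log w_j-\frac{(y_j-b_j)^2}{2w_j}+\frac{y_j^2}2\Big).$$

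The map $\xi\mapsto e^{\kappa_\xi}$ is smooth into $L^2(\gamma)$ near zero, and $\rho\in L^2(\gamma)$. We may therefore differentiate under the expectation. At $\xi=0$, we have $\dot\kappa=S$ and $\ddot\kappa=-S'-2\|a\|^2-8\|v\|^2$, with

$$S=\sum_j\big(\sqrt2\,a_jy_j+2v_j(y_j^2-1)\big),\qquad S'=\sum_j\big(8\sqrt2\,a_jv_jy_j+12v_j^2(y_j^2-1)\big).$$

Consequently, at $\xi=0$,

$$-\frac{dl}{d\xi}=n\,\mathbb E_\nu S,\qquad-\frac{d^2l}{d\xi^2}=n\,\mathbb E_\nu\big[S^2-S'-2\|a\|^2-8\|v\|^2\big].\tag{12}$$

Both $S$ and $S'$ are scores, with $\|S\|_*\le2$ and $\|S'\|_*\le12$. By Lemma B.2, both derivatives in (12) are at most $Cn\le C\Lambda(s)$ in absolute value. □

**Remark B.3.** Lemma B.2 can be bypassed if one accepts a logarithm on the dimension term. Take $n=d+\Delta$ and $r=\log(1+s/n)$. Then $\rho\ge0$, (P3) and (12) still hold.

For $a=0$, the polynomial in the second identity of (12) is

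$$4\sum_{i\ne j}v_iv_jH_2(y_i)H_2(y_j)+4\sum_jv_j^2\big(H_4(y_j)+H_2(y_j)\big),$$

where $H_k$ are the monic Hermite polynomials. Its $L^2(\gamma)$ norm is at most $4\sqrt{26}$. With $p=r+2$, interpolation gives $\|\rho\|_{L^{p/(p-1)}}\le\|\rho\|_{L^2}^{2/p}\le e^2$. Hölder's inequality and Lemma A.3 then bound the scale block of the Hessian by

$$151\,(d+\Delta)\Big(1+\log\Big(1+\frac s{d+\Delta}\Big)\Big)^2.$$

### B.4 Proof of Corollary 4.3

The bound on $\nabla_\omega^2l$ is contained in Theorem 4.2, and $\|\nabla_\mu^2l\|\le M$. For the mixed block, keep the notation of B.3 with $s=MK^2$, and set

$$\overline W(x)=l(q)-\mathbb E\pi(x+\sigma\circ\epsilon/\sqrt2).$$

Then $W(y)=\overline W(\mu+\sigma\circ y/\sqrt2)$. So $\overline W+n$ is non-negative and $M$-smooth, and Lemma A.4 gives

$$\mathbb E\|\nabla\overline W(\mu+\sigma\circ y/\sqrt2)\|^2\le2Mn.$$

The first-derivative calculation in B.3 shows that, for every location $\mu'$,

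$$v^T\nabla_\omega l(\mu',\omega)=-2\,\mathbb E\Big[\overline W(\mu'+\sigma\circ y/\sqrt2)\sum_jv_j(y_j^2-1)\Big].$$

Differentiate at $\mu'=\mu$ and apply Cauchy–Schwarz to get $\|\nabla_\mu\nabla_\omega l\|\le4\sqrt{Mn}$. In a direction $(a,v)$ of $(\mu,\omega)$, the Hessian form is therefore bounded in absolute value by

$$M\|a\|^2+8\sqrt{Mn}\,\|a\|\|v\|+Cn\|v\|^2\le2M\|a\|^2+(C+16)n\|v\|^2.$$

Combining this with the bound $M\max\{1,2K^2\}$ from Theorem 4.1(2) proves the second inequality.

For softplus, $0\le\psi''\le\psi'\le\psi$. Hence $|(\log\psi)'|\le1$ and $|(\log\psi)''|\le1$. By (12), the gradient and Hessian of $l$ in $\log\sigma$ both have norm at most $Cn$. The chain rule gives the last claim. □

### B.5 Proof of Theorem 4.4

Rescaling $z$ shifts the ELBO by a constant and preserves the Hessian in $\omega$. We may therefore take $K=1$, $q=\gamma$ and smoothness constant $A=MK^2$.

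We use targets of the form $\pi=-\frac12\|z\|^2-g$. For these,

$$-\mathcal L(q')=\mathrm{KL}(q'\|\gamma)+\mathbb E_{q'}g+\text{const}.\tag{13}$$

The choice $g=0$ has $\|\nabla^2_\omega l\|=2$ at the optimum $\gamma$, which settles the case $A<51$. For $A\ge51$, we give two constructions, with curvatures at least

$$c\min\{A,\Delta\log^2(e+A/\Delta)\}\qquad\text{and}\qquad c\min\{A,d\}.$$

The larger of these is at least $\frac c2\min\{A,\Lambda(A)\}$, which proves the theorem.

**The logarithmic term.** Let $\overline\Phi$ be the standard normal tail function. Let $b\ge1$ be the smallest number with $A\overline\Phi(b)/(2b^2)\le\Delta$. Take $g=\frac A4(z_1-b)_+^2$, so that $\pi$ is $A$-smooth.

Since $\overline\Phi(b+x)\le e^{-bx}\overline\Phi(b)$ for $x\ge0$,

$$\mathbb E_\gamma g=\frac A4\int_0^\infty2x\,\overline\Phi(b+x)\,dx\le\frac{A\overline\Phi(b)}{2b^2}\le\Delta.$$

As $g\ge0$, (13) shows that $\gamma$ is $\Delta$-optimal. Moreover,

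$$-\partial_{\omega_1}^2l=2+\frac A2\,\mathbb E\big[\epsilon_1^21_{\epsilon_1>b}+\epsilon_1(\epsilon_1-b)_+\big]\ge\frac A2b^2\overline\Phi(b).$$

If $b=1$, this is at least $cA$. Otherwise $A/\Delta=2b^2/\overline\Phi(b)$, and the right-hand side equals $\Delta b^4$. The estimate $\overline\Phi(b)\ge(2\pi)^{-1/2}e^{-(b+1)^2/2}$ gives $\log(e+A/\Delta)\le Cb^2$, as required.

**The dimension term.** Let $k=\min\{d,\lfloor A/51\rfloor\}$, and define

$$x=\sum_{j\le k}z_j^2-k,\qquad\chi(x)=x^2-(x-50k)_+^2,\qquad g=\frac{\chi(x)-4x-2k}{12}.$$

On the first $k$ coordinates, almost everywhere,

$$-\nabla^2\pi=\Big(\frac13+\frac{\chi'}6\Big)I+\frac{\chi''}3zz^T.$$

Its norm is at most $\frac13+\frac{50}3k+34k\le51k$, so $\pi$ is $A$-smooth. Since $\chi(x)-4x\ge-4$, we have $g\ge-k/2$, so $\pi$ is a target. Also $\mathbb E_\gamma g\le0$.

To show that $\gamma$ is $1$-optimal, it suffices by (13) to prove

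$$\mathrm{KL}(q'\|\gamma)+\mathbb E_{q'}g\ge-1\qquad\text{for every Gaussian }q'.\tag{14}$$

This is clear if $\mathrm{KL}(q'\|\gamma)\ge k$, so assume otherwise. Let $\mathcal N(\bar\mu,\Sigma)$ be the marginal of $q'$ on the first $k$ coordinates. The formula for the Gaussian KL divergence and the inequality $\log\lambda\le\lambda/2$ give

$$\mathrm{KL}(q'\|\gamma)\ge\max\Big\{\frac{\|\bar\mu\|^2}2,\ \frac{\|\bar\mu\|^2+\operatorname{Tr}\Sigma}4-\frac k2\Big\}.\tag{15}$$

Thus $\mathbb E_{q'}(x+k)\le6k$. Every Gaussian vector satisfies $\mathbb E\|z\|^4\le3(\mathbb E\|z\|^2)^2$, so $\mathbb E_{q'}x^2\le3(6k)^2+k^2=109k^2$.

Put $p=\mathbb E_{q'}x$ and $\zeta=\mathbb E_{q'}x^2-2k$, so that $|\zeta|\le109k^2$. The inequality $(x-50k)_+\le x^2/(200k)$ and Lemma A.3 give

$$\mathbb E_{q'}(x-50k)_+^2\le\frac{81(2k+\zeta)^2}{40000k^2}\le\frac{81(8+218|\zeta|)}{40000}\le\frac{1+|\zeta|}2.$$

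Next, $\operatorname{Tr}\Sigma^2\ge2\operatorname{Tr}\Sigma-k$ and $\operatorname{Tr}\Sigma=p+k-\|\bar\mu\|^2$. Hence

$$\zeta=p^2+2\operatorname{Tr}\Sigma^2+4\bar\mu^T\Sigma\bar\mu-2k\ge(p+2)^2-4(1+\|\bar\mu\|^2).$$

The function $\zeta\mapsto\zeta-|\zeta|/2$ is increasing. Its value at $\zeta_1-\zeta_2$ is at least $\zeta_1/2-3\zeta_2/2$ when $\zeta_1,\zeta_2\ge0$. Therefore

$$12\,\mathbb E_{q'}g\ge\zeta-\frac{|\zeta|}2-\frac12-4p\ge\frac{(p-2)^2}2-\frac{13}2-6\|\bar\mu\|^2.$$

Together with (15), this proves (14).

Finally, take the unit direction $v=k^{-1/2}(1,\dots,1,0,\dots,0)$ with $k$ non-zero entries. Under $\gamma$, the variable $P=x+k$ is chi-squared with $k$ degrees of freedom. Moving $\omega$ by $\xi v$ multiplies $P$ by $e^{2\xi/\sqrt k}$. Differentiating twice gives

$$-v^T\nabla_\omega^2l\,v=\frac2{3k}\,\mathbb E\big[P^21_{P\le51k}+P+P\min\{x,50k\}\big].$$

Since $x\min\{x,50k\}\ge0$ and $\mathbb Ex=0$,

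$$\mathbb E[P\min\{x,50k\}]\ge-k\,\mathbb E(x-50k)_+\ge-k/100.$$

So the last two terms together have non-negative expectation. For the first term, $\mathbb EP^2\le3k^2$ gives

$$\mathbb E[P^21_{P\le51k}]\ge\big(\mathbb E[P1_{P\le51k}]\big)^2\ge\Big(k-\frac{\mathbb EP^2}{51k}\Big)^2\ge\frac34k^2.$$

The curvature is therefore at least $k/2\ge c\min\{A,d\}$. □

### B.6 Proof of Corollary 4.5

By Theorem 4.2, $\Gamma\le\overline\Gamma:=C\Lambda(MK^2)$ on the $\Delta$-optimal set. We may assume $C\ge1$, so that $\overline\Gamma\ge\Delta$. Take $\eta=1/(e^2\overline\Gamma)$.

Consider a $\Delta$-optimal iterate $q$ whose gradient $(a,B)$ has norm $g>0$. Put $\varphi(\xi)=\mathcal L(q_{\xi a,\xi B})$, so that $\varphi'(0)=g^2$.

In the exponential coordinates at $q_{\xi a,\xi B}$, with factor $Le^{\xi B}$, this curve is a straight line with direction $(e^{-\xi B}a,B)$. For $0\le\xi\le1/g$, that direction has norm at most $eg$. Hence $|\varphi''(\xi)|\le g^2/\eta$ whenever $0\le\xi\le1/g$ and $\varphi(\xi)\ge\varphi(0)$.

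Let $\xi_0=\min\{\eta,1/g\}$. Let $\xi_1\le\xi_0$ be maximal such that $\varphi\ge\varphi(0)$ on $[0,\xi_1]$. Then $\xi_1>0$, and Taylor's theorem gives

$$\varphi(\xi_1)\ge\varphi(0)+\xi_1g^2/2>\varphi(0).$$

By continuity, $\xi_1=\xi_0$.

If $1/g\le\eta$, the gain would be at least $g/2\ge e^2\overline\Gamma/2>\Delta$, which is impossible. Therefore $\xi_0=\eta$, and

$$\mathcal L(q_{t+1})\ge\mathcal L(q_t)+\frac\eta2\|\mathbf g_t\|^2.$$

This also holds trivially when $\mathbf g_t=0$. By induction all iterates are $\Delta$-optimal. Summing over $t<T$ gives $\min_{t<T}\|\mathbf g_t\|^2\le2\Delta/(\eta T)$. □
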